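# EQUIVALENT COST FUNCTIONALS AND ORDINAL POTENTIALS FOR STOCHASTIC DIFFERENTIAL GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two cost functionals are equivalent if they rank controls in the same way. We determine when the costs of all players in a stochastic differential game are equivalent, player by player, to one function, called an ordinal potential. For open-loop controls, with Lipschitz dynamics, continuous costs of quadratic growth, random coefficients and one Brownian motion observed by everybody, this happens exactly when the game has a weighted potential with constant weights. In the same setting we characterize the pairs of control profiles that can be joined by finitely many profitable unilateral deviations. We also treat smooth uniformly elliptic games in full-state Markov feedbacks, where each of at least two players acts on the dynamics and has a nonconstant cost. Such a game either has an improvement cycle of length four, or all its costs agree up to positive factors and Itô's formula.

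**Mathematics Subject Classification.** 91A15, 91A14, 93E20, 49N10.

**Keywords and phrases.** Equivalent cost functional, stochastic differential game, ordinal potential, improvement path, stochastic LQ problem.

## 1. Introduction

We study the scope of the equivalent cost functional method of Yu [18]. He calls two cost functionals equivalent when they order the admissible controls identically. For linear quadratic (LQ) problems he constructs such functionals by Itô's formula and uses them to remove negative control weights. He also suggests applying the method to nonlinear problems and to games. The definition is purely ordinal, whereas the construction only adds a constant to the cost, so one may hope that the definition allows much more.

This matters most for games. Suppose that one function is equivalent to the cost of each player whenever the controls of the others are frozen. Then its minimizers are Nash equilibria, and profitable deviations never cycle. Such a function is an *ordinal potential* in the sense of Monderer and Shapley [11]. They characterized *exact* and *weighted* potentials, whose increments are fixed multiples of the increments of the costs, and noted the lack of a similar test for ordinal ones. In general the ordinal class is strictly larger. Voorneveld and Norde [17] described it by excluding cycles of every length and adding an order condition. Ewerhart [3] found necessary conditions at interior equilibria of smooth games. Barakat [1] recently used ordinal potentials in learning from comparisons. For stochastic differential games, the available criteria concern exact potentials (Guo and Zhang [5]) and approximate ones (Guo, Li and Zhang [4], Hao and Shi [6]). To our knowledge, the ordinal problem has not been solved for these games.

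We obtain three main results. The first two concern open-loop controls, Lipschitz dynamics and continuous costs of quadratic growth. All players must observe one common Brownian motion. The coefficients may be random, the diffusion may be controlled or degenerate, and no convexity is assumed.

First, an ordinal potential exists, however irregular, if and only if a weighted potential exists. It suffices to test the cycles in which each player moves twice (Theorem 4.3). For LQ games the test reduces to linear backward stochastic differential equations (Theorem 4.10).

Second, we determine exactly where profitable deviations can lead (Theorem 4.8). For example, consider an LQ game in which no proper group of players is strategically independent of the rest, and each cost is strictly convex in the player's own control. If there is no weighted potential, then *every* profile can be reached from *every* profile that is not a Nash equilibrium.

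Third, we consider smooth uniformly elliptic games in full-state Markov feedbacks, where every player acts on the dynamics and has a nonconstant cost. Here the absence of improvement cycles of length four already forces all costs to be related by scaling and Itô's formula (Theorem 5.2).

Along the way we classify the equivalent cost functionals of one player (Theorem 3.3 and Corollary 3.4). This part is an analogue of the uniqueness of expected utility [7]. Related results are due to Morris and Ui [12] for finite games and to Skalse and Abate [14] for finite Markov decision processes. The use of early Brownian increments as a randomizing device is familiar from the comparison of weak and strong formulations (see e.g. [2]). Our second result resembles McKelvey's theorem on majority voting [10], and its proof borrows from Lieb and Yngvason [9] the idea of reusing a small auxiliary system many times.

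Section 2 sets up the problem and Section 3 treats one cost functional. Open-loop games are studied in Section 4 and Markov feedback games in Section 5. Section 6 contains closing comments.

## 2. Notations and problem formulation

Let $W=(W^1,\dots,W^d)$ be a Brownian motion on $[0,T]$ with augmented natural filtration $\mathbb F=\{\mathcal F_t\}$. The superscript $\tau$ denotes transposition. The set of players is $\mathcal K=\{1,\dots,K\}$.

Player $i$ has a nonempty closed set $U_i\subset\mathbb R^{m_i}$ and a filtration $\mathbb F^i\subset\mathbb F$. **We assume that $W^1$ is adapted to every $\mathbb F^i$.** It need not enter the dynamics. Let $\mathcal U_i$ be the set of $\mathbb F^i$-progressive $U_i$-valued processes with $\mathbb E\int_0^T|u_i|^2dt<\infty$. Elements of $\mathcal U=\prod_i\mathcal U_i$ are called *profiles*. For $I\subset\mathcal K$, the profile $(v_I,u_{-I})$ has the components of $v$ in $I$ and those of $u$ elsewhere.

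The state equation is
$$dx(t)=b(t,x(t),u(t))\,dt+\sigma(t,x(t),u(t))\,dW(t),\qquad x(0)=x_0\in\mathbb R^n. \tag{2.1}$$
A *cost functional* is a map
$$J(u)=\mathbb E\,\xi(u),\qquad \xi(u)=\int_0^T l(t,x(t),u(t))\,dt+g(x(T)). \tag{2.2}$$
Player $i$ minimizes a cost functional $J_i$ with data $(l_i,g_i)$. The following assumption is in force through Section 4.

**Assumption (H).** *The maps $b,\sigma,l$ are progressive, $g$ is $\mathcal F_T$-measurable, and all are continuous in $(x,u)$. The maps $b,\sigma$ are uniformly Lipschitz in $x$. For some constant $c$, some $f\in L^2_{\mathbb F}(0,T)$ and some integrable $f_T$,*
$$|b|+|\sigma|\le c(f(t)+|x|+|u|),\quad |l|\le c(f(t)^2+|x|^2+|u|^2),\quad |g|\le c(f_T+|x|^2).$$

By the usual stability estimate for (2.1) and Vitali's theorem, $\xi:\mathcal U\to L^1(\Omega)$ is continuous for the $L^2$ distance on $\mathcal U$.

**Definition 2.1.** Two functions $J,\tilde J:\mathcal U\to\mathbb R$ are *equivalent for player $i$* if, for all $u,v\in\mathcal U$,
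$$J(v_i,u_{-i})<J(u)\iff \tilde J(v_i,u_{-i})<\tilde J(u).$$
An *ordinal potential* is any function that is equivalent to $J_i$ for player $i$, for every $i$. Given $w\in\mathbb R^K$, a *$w$-potential* is a function $\Phi$ such that
$$\Phi(u)-\Phi(v_i,u_{-i})=w_i\,[J_i(u)-J_i(v_i,u_{-i})]\quad\text{for all } i,u,v.$$
It is a *weighted potential* if all $w_i>0$.

For $K=1$, equivalence is the notion of [18], Definition 4.1.

A *path* is a sequence of profiles $u^0,\dots,u^L$ with labels $i_1,\dots,i_L\in\mathcal K$, such that $u^{k-1}$ and $u^k$ differ at most in component $i_k$. The *gain* of step $k$ is $J_{i_k}(u^{k-1})-J_{i_k}(u^k)$. The *gain vector* in $\mathbb R^K$ lists the total gain of each player. An *improvement path* has only positive gains, and a closed one of positive length is an *improvement cycle*. A *weak improvement cycle* is a closed path whose gains are nonnegative and not all zero.

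By the *LQ case* we mean that $d=1$, $\mathbb F^i=\mathbb F$, $U_i=\mathbb R^{m_i}$, and
$$b=Ax+Bu,\quad \sigma=Cx+Du,\quad 2l=\langle Rx,x\rangle+2\langle Su,x\rangle+\langle Nu,u\rangle,\quad 2g=\langle Qx,x\rangle.$$
All matrices are bounded and may be random. The matrices $R,N,Q$ are symmetric and may be indefinite.

Let $\hat\Theta$ be the set of bounded symmetric processes $P$ with $dP=\Gamma dt+\Lambda dW$ and $\Gamma,\Lambda\in L^2_{\mathbb F}$. The class used in [18] has bounded $\Gamma,\Lambda$. As there, put
$$\begin{aligned}R^P&=R+\Gamma+PA+A^\tau P+\Lambda C+C^\tau\Lambda+C^\tau PC,& N^P&=N+D^\tau PD,\\ S^P&=S+PB+\Lambda D+C^\tau PD,& Q^P&=Q-P(T).\end{aligned}$$
By Itô's formula, the functional with these weights satisfies
$$J^P(u)=J(u)-\tfrac12\langle P(0)x_0,x_0\rangle. \tag{2.3}$$
This holds for bounded $u$, and for all $u$ if the new weights are bounded. In both cases the local martingale in Itô's formula is dominated by an integrable variable. Prescribing bounded symmetric $R^P$ and $Q^P$ gives a linear backward equation for $P$. It has a unique square-integrable solution, and $P$ is bounded ([16], Proposition 2.2), so $P\in\hat\Theta$.

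## 3. Results for a single cost functional

Since $\mathcal F_0$ is trivial, the players cannot toss a coin at time $0$. They can do so at a small time $\varepsilon$. Let $\zeta_\varepsilon$ be the standard normal distribution function evaluated at $W^1(\varepsilon)/\sqrt\varepsilon$. For a probability vector $\lambda=(\lambda_1,\dots,\lambda_r)$, put
$$\Omega_\alpha=\{\lambda_1+\dots+\lambda_{\alpha-1}<\zeta_\varepsilon\le\lambda_1+\dots+\lambda_\alpha\}.$$
For $o,u^1,\dots,u^r\in\mathcal U$, define the profile
$$M_{\varepsilon,\lambda}(o;(u^\alpha))(t)=\begin{cases}o(t),&t<\varepsilon,\\ \sum_\alpha \mathbf 1_{\Omega_\alpha}u^\alpha(t),&t\ge\varepsilon.\end{cases}$$
This operation acts on the component of each player separately.

**Lemma 3.1.** *For every cost functional $J$, the function $\lambda\mapsto J(M_{\varepsilon,\lambda}(o;(u^\alpha)))$ is continuous. As $\varepsilon\downarrow0$, it converges uniformly to $\sum_\alpha\lambda_\alpha J(u^\alpha)$.*

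*Proof.* Let $u^{\alpha,\varepsilon}$ equal $o$ before $\varepsilon$ and $u^\alpha$ afterwards. Since $\Omega_\alpha\in\mathcal F_\varepsilon$, uniqueness for (2.1) shows that the function equals $\sum_\alpha\mathbb E[\mathbf 1_{\Omega_\alpha}\xi(u^{\alpha,\varepsilon})]$. This is continuous in $\lambda$.

The $\sigma$-field $\mathcal G_\varepsilon=\sigma(W(t)-W(\varepsilon):t\ge\varepsilon)$ is independent of $\Omega_\alpha$. Hence
$$\big|\mathbb E[\mathbf 1_{\Omega_\alpha}\xi(u^{\alpha,\varepsilon})]-\lambda_\alpha J(u^\alpha)\big|\le \mathbb E|\xi(u^{\alpha,\varepsilon})-\xi(u^\alpha)|+\mathbb E\big|\xi(u^\alpha)-\mathbb E[\xi(u^\alpha)\mid\mathcal G_\varepsilon]\big|.$$
The first term tends to zero by continuity of $\xi$. So does the second, because $\mathcal G_\varepsilon$ increases to $\mathcal F_T$ up to null sets. □

The next lemma removes the error.

**Lemma 3.2.** *Let each component of $F:\mathcal U^2\to\mathbb R^q$ be a linear combination of maps $(u,v)\mapsto J(v_I,u_{-I})$, with $J$ a cost functional and $I\subset\mathcal K$. Then the range of $F$ contains the relative interior of its convex hull.*

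*Proof.* Let $y$ be in that relative interior, and let $E$ be the affine hull of the range. We may assume $\dim E>0$. Choose a simplex in the convex hull that contains a closed ball $\mathcal B$ of $E$ centered at $y$. Its vertices are convex combinations of finitely many points $F(u^\alpha,v^\alpha)$. Thus there is a continuous probability vector $\lambda(z)$ with
$$\sum_\alpha\lambda_\alpha(z)F(u^\alpha,v^\alpha)=z,\qquad z\in\mathcal B.$$
Fix $o\in\mathcal U$ and put
$$F_\varepsilon(z)=F\big(M_{\varepsilon,\lambda(z)}(o;(u^\alpha)),\,M_{\varepsilon,\lambda(z)}(o;(v^\alpha))\big)\in E.$$
As $M$ acts componentwise, Lemma 3.1 shows that $F_\varepsilon$ is continuous and tends uniformly to the identity. For small $\varepsilon$, the map $z\mapsto y+z-F_\varepsilon(z)$ sends $\mathcal B$ into itself. At a Brouwer fixed point, $F_\varepsilon(z)=y$. □

**Theorem 3.3.** *Cost functionals $J,\tilde J$ are equivalent for player $i$ if and only if $\tilde J-aJ$ does not depend on $u_i$, for some constant $a>0$.*

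*Proof.* Sufficiency is clear. For necessity, let
$$F(u,v)=\big(J(u)-J(v_i,u_{-i}),\ \tilde J(u)-\tilde J(v_i,u_{-i})\big).$$
The range of $F$ is symmetric about $0$. By Lemma 3.2, it contains a neighborhood of $0$ in its linear span. The two coordinates of $F$ always have the same sign, so the span is $\{0\}$ or a line of positive slope. □

**Corollary 3.4.** *Consider the LQ case with $K=1$, and suppose that $J\not\equiv0$ when $x_0=0$. An LQ functional $\tilde J$ is equivalent to $J$ for every $x_0$ if and only if*
$$(\tilde R,\tilde S,\tilde N,\tilde Q)=a\,(R^P,S^P,N^P,Q^P)\quad\text{for some } a>0,\ P\in\hat\Theta.$$

*Proof.* Sufficiency follows from (2.3). Conversely, Theorem 3.3 gives $\tilde J=a(x_0)J+c(x_0)$. The parts of degree two in $u$ do not depend on $x_0$, and that of $J$ is nonzero. Hence $a$ is constant.

Choose $P$ with $R^P=\tilde R/a$ and $Q^P=\tilde Q/a$. Put $\hat S=\tilde S/a-S^P$ and $\hat N=\tilde N/a-N^P$. By (2.3), the quantity
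$$\mathbb E\int_0^T\big[2\langle\hat Su,x\rangle+\langle\hat Nu,u\rangle\big]dt$$
is the same for all bounded $u$, so it is zero. Its linear part gives $\hat S^\tau Xx_0=0$ for every $x_0$, where $X$ is the fundamental matrix of the uncontrolled equation. Since $X$ is invertible, $\hat S=0$. Then $\hat N=0$ as well. □

## 4. Equivalent cost functionals for open-loop games

### 4.1. A common equivalent cost functional

Let $\mathcal C\subset\mathbb R^K$ be the linear span of the gain vectors of closed paths. For $i\ne j$, define
$$\Delta_{ij}J(u,v)=J(u)-J(v_i,u_{-i})-J(v_j,u_{-j})+J(v_{\{i,j\}},u_{-\{i,j\}}).$$
The closed path in which $i$ and $j$ switch from $u$ to $v$, and then switch back in the same order, has gain vector
$$r_{ij}(u,v)=\Delta_{ij}J_i(u,v)\,e_i-\Delta_{ij}J_j(u,v)\,e_j.$$
Fix $o\in\mathcal U$, write $u^{[j]}=(u_1,\dots,u_j,o_{j+1},\dots,o_K)$, and set
$$\Phi_w(u)=\sum_{j=1}^K w_j\big[J_j(u^{[j]})-J_j(u^{[j-1]})\big]. \tag{4.1}$$
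We first recall the classical test, with its proof.

**Lemma 4.1** (Monderer and Shapley [11]). *For $w\in\mathbb R^K$, the following are equivalent: a $w$-potential exists; $w\perp\mathcal C$; and*
$$w_i\Delta_{ij}J_i=w_j\Delta_{ij}J_j\quad\text{for all } i\ne j. \tag{4.2}$$
*In that case $\Phi_w$ is a $w$-potential. In particular, the vectors $r_{ij}(u,v)$ span $\mathcal C$.*

*Proof.* Summing along closed paths shows that each condition implies the next. Assume (4.2), and let $u,\bar u$ differ only in component $i$. Write $d_jJ=J(u^{[j]})-J(\bar u^{[j]})$. Then
$$\Phi_w(u)-\Phi_w(\bar u)=w_i\,d_iJ_i+\sum_{j>i}w_j(d_j-d_{j-1})J_j.$$
For $j>i$, the operation $d_j-d_{j-1}$ is a mixed difference $\Delta_{ij}$. We may therefore replace $w_jJ_j$ by $w_iJ_i$, and the expression telescopes to $w_i\,d_KJ_i$. □

The *round* from $u$ to $v$ is the path in which players $1,\dots,K$ successively replace $u_i$ by $v_i$. Denote its gain vector by $G(u,v)$. A *return trip* is a round from $u$ to $v$ followed by the round from $v$ to $u$.

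**Lemma 4.2.** *For every sufficiently small $\gamma\in\mathcal C$, there are $u,v\in\mathcal U$ with $G(u,v)=G(v,u)=\gamma$.*

*Proof.* Let $Z$ be the convex hull of the range of $F(u,v)=(G(u,v),G(v,u))$. It is invariant under the exchange $s$ of the two halves. With $p=(\mathrm{id}+s)/2$, we have $p(Z)=\{(\gamma,\gamma):\gamma\in\Xi\}$, where
$$\Xi=\operatorname{conv}\{\tfrac12(G(u,v)+G(v,u)):u,v\in\mathcal U\}\subset\mathcal C.$$
If $u,v$ differ only in components $i<j$, then $G(u,v)+G(v,u)=r_{ij}(u,v)$. This vector changes sign when $u_i$ and $v_i$ are exchanged. By Lemma 4.1, $\Xi$ is therefore a neighborhood of $0$ in $\mathcal C$.

Linear maps commute with taking the relative interior of a convex set ([13], Theorem 6.6). For small $\gamma\in\mathcal C$ we get
$$(\gamma,\gamma)\in\operatorname{ri}p(Z)=p(\operatorname{ri}Z)\subset\operatorname{ri}Z,$$
since $\operatorname{ri}Z$ is convex and $s$-invariant. Lemma 3.2 finishes the proof. □

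**Theorem 4.3.** *The following statements are equivalent.*

(i) *The game has an ordinal potential.*

(ii) *No return trip is a weak improvement cycle.*

(iii) *The game has a weighted potential.*

(iv) *The game has an ordinal potential that is a cost functional of the form (2.2), for a state equation of dimension $Kn$.*

*Proof.* An ordinal potential would decrease strictly around a weak improvement cycle, so (i) implies (ii).

Under (ii), Lemma 4.2 gives $\mathcal C\cap\mathbb R^K_+=\{0\}$. Strictly separating the subspace $\mathcal C$ from the unit simplex, we find $w\perp\mathcal C$ with all $w_i>0$. Lemma 4.1 gives (iii).

Under (iii), the potential (4.1) is a cost functional for the $K$ copies of (2.1) driven by $u^{[1]},\dots,u^{[K]}$. This is (iv), which contains (i). □

For $K=2$, the theorem can also be applied to $(J_1,-J_2)$. It shows that the players' costs are equivalent to those of a zero-sum game exactly when $\Delta_{12}(w_1J_1+w_2J_2)=0$ for some $w_1,w_2>0$.

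### 4.2. The relation between potentials and improvement paths

Put $\mathcal W=\mathcal C^\perp\cap\mathbb R^K_+$. For $w\in\mathcal W$, the function $\Phi_w$ cannot increase along an improvement path.

There is a second obstruction. Call $I\subset\mathcal K$ *locked at $u$* if no member of $I$ has a profitable deviation at any profile $z$ with $z_I=u_I$. Thus $\mathcal K$ is locked at $u$ exactly when $u$ is a Nash equilibrium. Call $u$ *free* if no nonempty set is locked at $u$. Call it *backward free* if it is free for the game $(-J_1,\dots,-J_K)$. We shall prove that there are no further obstructions.

A *lottery* is a nonnegative measure on $\mathcal U$ with finite support and arbitrary mass. Functions on $\mathcal U$ extend to lotteries by integration. A *chain* is a sequence of lotteries $\mu_0,\dots,\mu_L$ with labels $i_k$, such that $\mu_{k-1}$ and $\mu_k$ have the same image under $u\mapsto u_{-i_k}$. Gains are defined as for paths. The *deficit* of a chain is the sum of the negative parts of its gains.

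Chains can be concatenated, multiplied by positive numbers and translated by a fixed lottery. Chains with the same labels can be added. We write $\mu\Rightarrow\nu$ if some chain from $\mu$ to $\nu$, possibly of length zero, has only positive gains.

**Lemma 4.4.** *If $\delta_u\Rightarrow\delta_v$ by a chain in which every player moves, then there is an improvement path from $u$ to $v$ with the same labels.*

*Proof.* Construct a random path from $u$ as follows. At step $k$, keep the components other than $i_k$, and draw component $i_k$ from its conditional law under $\mu_k$. The law at step $k$ is then $\mu_k$. There are finitely many realizations $(u^{\alpha,k})_{k\le L}$, with probabilities $\lambda_\alpha$.

Let $o^k$ have components $v_i$ for $i\in\{i_1,\dots,i_k\}$ and $u_i$ otherwise. The profiles
$$z^k=M_{\varepsilon,\lambda}(o^k;(u^{\alpha,k})_\alpha)$$
form a path from $u$ to $v$ with the given labels. By Lemma 3.1, $J_i(z^k)\to J_i(\mu_k)$. All gains are thus positive for small $\varepsilon$. □

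**Lemma 4.5.** *Let $\mu,\nu$ have the same positive mass, and let $\Phi_w(\nu)\le\Phi_w(\mu)$ for all $w\in\mathcal W$. Then there are chains from $\mu$ to $\nu$ with arbitrarily small deficit.*

*Proof.* Normalize the mass to one. Averaging the rounds from $u$ to $v$ under $\mu\otimes\nu$ gives a chain from $\mu$ to $\nu$ with labels $1,\dots,K$. We call it a round as well. Its gain vector $\gamma$ satisfies
$$\langle w,\gamma\rangle=\Phi_w(\mu)-\Phi_w(\nu)\ge0,\qquad w\in\mathcal W.$$
The closed polyhedral cone $\mathbb R^K_++\mathcal C$ has dual cone $\mathcal W$, so it contains $\gamma$. Hence $\gamma+c\in\mathbb R^K_+$ for some $c\in\mathcal C$.

By Lemma 4.2, $c=\theta\,(G(y,z)+G(z,y))$ for some $\theta>0$ and $y,z\in\mathcal U$. Put $\kappa=\theta(\delta_y+\delta_z)$. Add the three rounds from $\mu$ to $\nu$, from $\theta\delta_y$ to $\theta\delta_z$, and from $\theta\delta_z$ to $\theta\delta_y$. The result is a chain from $\mu+\kappa$ to $\nu+\kappa$ with deficit zero. Using it $r$ times, we pass from $r\mu+\kappa$ to $r\nu+\kappa$ with deficit zero.

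Precede this by the round from $2\theta\mu$ to $\kappa$, and follow it by the round from $\kappa$ to $2\theta\nu$. We obtain a chain from $(r+2\theta)\mu$ to $(r+2\theta)\nu$ whose deficit does not depend on $r$. Divide by $r+2\theta$ and let $r\to\infty$. □

A small deficit can be paid for by profitable deviations held in reserve. For each $i\in I$, let the step from a profile $y^i$ to a profile $\bar y^i$ be a profitable deviation of player $i$. We call
$$(\rho,\rho')=\Big(\sum_{i\in I}\delta_{y^i},\ \sum_{i\in I}\delta_{\bar y^i}\Big)$$
a *reserve for $I$*. Its *rate* is the least of these gains.

**Lemma 4.6.** *Let $(\rho,\rho')$ be a reserve for $I\neq\emptyset$ with rate $q$. If a chain from $\mu$ to $\nu$ has labels in $I$ and deficit less than $tq$, then $\mu+t\rho\Rightarrow\nu+t\rho'$ by a chain in which every member of $I$ moves.*

*Proof.* Append idle steps so that every label in $I$ occurs. For each $i\in I$, split $t$ into positive numbers $t_k$, one for each step of player $i$, such that $t_kq$ exceeds the negative part of the gain of that step. In step $k$, also transfer mass $t_k$ from $y^i$ to $\bar y^i$. □

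**Lemma 4.7.** *If $u$ is free, then $\delta_u\Rightarrow\beta\rho+\chi$ for some $\beta>0$, some reserve $(\rho,\rho')$ for $\mathcal K$, and some lottery $\chi$.*

*Proof.* Suppose that $\delta_u\Rightarrow\beta(\delta_u+\rho)+\chi$ with a reserve for some set $I$. This is true for $I=\emptyset$. We show that $I$ can be enlarged if $I\ne\mathcal K$.

The complement of $I$ is not locked. So there is a profile $z$, equal to $u$ outside $I$, at which some $j\notin I$ has a profitable deviation. Take a path from $u$ to $z$ with labels in $I$, and multiply it by a small $t\in(0,\beta/2]$. By Lemma 4.6,
$$t\delta_u+\tfrac\beta2\rho\Rightarrow t\delta_z+\tfrac\beta2\rho'.$$
If $I=\emptyset$, then $z=u$ and this is trivial. Thus $\delta_u\Rightarrow\mu$ for some $\mu\ge t(\delta_u+\rho+\delta_z)$. This is the required property for $I\cup\{j\}$. □

**Theorem 4.8.** *There is an improvement path from $u$ to $v$ in which every player moves if and only if*

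(a) *$u$ is free and $v$ is backward free;*

(b) *$\Phi_w(v)<\Phi_w(u)$ for every $w\in\mathcal W\setminus\{0\}$.*

*Proof.* Suppose that such a path exists. The first member of a locked set to move could not gain, so $u$ is free. Reversing the path shows that $v$ is backward free. The gain vector has positive entries, which gives (b).

Conversely, apply Lemma 4.7 at $u$, and at $v$ for the game $(-J_i)$. Reversing the second chain, we get reserves $(\rho,\rho')$ and $(\hat\rho,\hat\rho')$ for $\mathcal K$ such that
$$\delta_u\Rightarrow\beta\rho+\chi,\qquad \beta\hat\rho'+\hat\chi\Rightarrow\delta_v.$$
We may use the same $\beta$ in both by decreasing one of them. For small $t>0$, put
$$\mu_t=(1-t)\delta_u+t\chi,\quad \nu_t=(1-t)\delta_v+t\hat\chi,\quad \kappa_t=(\tfrac12-Kt\beta)(\delta_u+\delta_v).$$
The four lotteries in the pairs
$$(\mu_t,\ \kappa_t+t\beta\hat\rho),\qquad(\kappa_t+t\beta\rho',\ \nu_t)$$
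all have mass $1-Kt\beta$. In each pair, the drop of $\Phi_w$ tends to $\frac12(\Phi_w(u)-\Phi_w(v))$ as $t\downarrow0$. Since $\Phi_w$ is linear in $w$, the convergence is uniform on the compact set $\{w\in\mathcal W:\sum_iw_i=1\}$. By (b), Lemma 4.5 applies to both pairs for some $t>0$.

Using Lemma 4.6 twice, we obtain
$$\delta_u\Rightarrow\mu_t+t\beta\rho\Rightarrow\kappa_t+t\beta\hat\rho+t\beta\rho'\Rightarrow\nu_t+t\beta\hat\rho'\Rightarrow\delta_v,$$
and every player moves. Lemma 4.4 gives the path. □

Freezing some players preserves (H). Applied to the resulting smaller games, Theorem 4.8 therefore decides, for any two profiles, whether an improvement path joins them.

Call the game *irreducible* if, for every nonempty proper subset $I\subset\mathcal K$, there are $i\in I$ and $j\notin I$ with $\Delta_{ij}J_i\not\equiv0$.

**Corollary 4.9.** *In an irreducible game, exactly one of the following holds.*

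(A) *There is a weighted potential $\Phi$. For free $u$ and backward free $v\ne u$, an improvement path from $u$ to $v$ exists if and only if $\Phi(v)<\Phi(u)$.*

(B) *There is an improvement cycle of length $2K$. Every backward free profile can be reached by an improvement path from every free profile.*

*Proof.* By (4.2) and irreducibility, each nonzero $w\in\mathcal W$ has support $\mathcal K$. If $w,w'$ are two such vectors, then $w-(\min_iw_i/w_i')\,w'$ lies in $\mathcal W$ and has a zero entry, so it vanishes. Thus $\mathcal W$ is a strictly positive ray or $\{0\}$.

In the first case, Theorem 4.8 gives (A). In the second, condition (b) is empty. Moreover $\mathbb R^K_++\mathcal C=\mathbb R^K$ by duality, so $\mathcal C$ contains a strictly positive vector. Lemma 4.2 then supplies the cycle in (B). A cycle excludes (A). □

### 4.3. LQ games and examples

In the LQ case, let $(R_i,S_i,N_i,Q_i)$ be the weights of $J_i$. Let $P_i\in\hat\Theta$ solve the linear backward equation $R_i^{P_i}=0$, $Q_i^{P_i}=0$. Given $w$ and $i\ne j$, we use the following notation:

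- $S^{ij}$ is the block of columns of $w_iS_i^{P_i}-w_jS_j^{P_j}$ that multiplies $u_i$;
- $N^{ij}$ is the $(i,j)$ block of $w_iN_i^{P_i}-w_jN_j^{P_j}$;
- $x^{h_j}$ is the state starting from $0$ when player $j$ uses $h_j$ and the others use $0$.

**Theorem 4.10.** *An LQ game has an ordinal potential if and only if there are $w_1,\dots,w_K>0$ such that, $dt\otimes d\mathbb P$-a.e.,*
$$N^{ij}=0,\qquad (S^{ij})^\tau x^{h_j}=0\qquad\text{for all } i\ne j\text{ and all bounded } h_j\in\mathcal U_j. \tag{4.3}$$
*If the game is irreducible, a profile is free exactly when it is not a Nash equilibrium. If in addition some $J_i$ is strictly convex in $u_i$, every profile is backward free.*

*Proof.* For a quadratic $J$, the difference $\Delta_{ij}J(u,v)$ is a continuous bilinear form in $h_i=v_i-u_i$ and $h_j=v_j-u_j$. For bounded $h_i,h_j$, formula (2.3) gives
$$\Delta_{ij}(w_iJ_i-w_jJ_j)=\mathbb E\int_0^T\big[\langle S^{ij}h_i,x^{h_j}\rangle-\langle S^{ji}h_j,x^{h_i}\rangle+\langle N^{ij}h_j,h_i\rangle\big]dt.$$
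By density, (4.3) implies (4.2).

Conversely, assume (4.2). Use $h_j\mathbf 1_{[0,s)}$ in place of $h_j$, and take $h_i$ vanishing before $s$. Only the first term survives. Thus $(S^{ij})^\tau$ annihilates the state generated by $h_j\mathbf 1_{[0,s)}$, a.e. on $[s,T]$. For a.e. $t$, let rational $s$ increase to $t$ to get $S^{ij}(t)^\tau x^{h_j}(t)=0$. The same holds with $i,j$ exchanged, and then $N^{ij}=0$. Theorem 4.3 gives the first assertion.

Suppose that $I$ is locked at $u$, with $i\in I$ and $j\notin I$. The derivative of $J_i$ in $u_i$ vanishes at $(v_j,u_{-j})$ for every $v_j$. Hence $\Delta_{ij}J_i\equiv0$. In an irreducible game, the only possible nonempty locked set is therefore $\mathcal K$. The same applies to $(-J_1,\dots,-J_K)$, which has no equilibrium if some $J_i$ is strictly convex in $u_i$. □

**Example 4.11.** Consider a two-player version of [18], Example 4.5:
$$dx=(u_1+u_2)\,dW,\qquad J_i=\tfrac12\mathbb E\Big[\int_0^T(R_ix^2+r_iu_i^2)\,dt+Q_ix(T)^2\Big].$$
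Here $P_i(t)=\mathbb E[Q_i+\int_t^TR_i\,ds\mid\mathcal F_t]$. By (4.3), an ordinal potential exists exactly when $P_1=aP_2$ for a constant $a>0$, whatever the signs of the $r_i$.

Take $Q_1=Q_2=1$, $R_1=0$, $R_2=1$ and $r_i=P_i$. Then $P_1=1$, $P_2=1+T-t$, and
$$J_i=\text{const}+\tfrac12\mathbb E\int_0^TP_i\big[(u_1+u_2)^2+u_i^2\big]dt.$$
The best reply to $u_j$ is $-u_j/2$. So $0$ is the only equilibrium, and alternating best replies converge to it geometrically. Nevertheless, alternative (B) holds. From any $u\ne0$, finitely many profitable deviations lead to any prescribed profile.

**Example 4.12.** The common observation cannot be dropped. Let $T=1$, $U_i=[1,2]$, $dx_i=u_i\,dt$, $x_i(0)=0$, and
$$J_i=-\mathbb E\big[x_i(1)\,p(x_1(1)+x_2(1))\big],\qquad i=1,2,$$
where $p$ is bounded and continuous, with $p(s)=20-s^2$ on $[2,4]$. For deterministic controls, $-x_1x_2\,p(x_1+x_2)$ evaluated at time $1$ is an ordinal potential. This is the Cournot example of [11].

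The mixed derivatives of the two terminal costs are $4x_1+2x_2$ and $2x_1+4x_2$. They are not proportional, so there is no weighted potential. Once both players observe a Brownian motion, Corollary 4.9 gives an improvement cycle of length four.

## 5. Equivalent cost functionals for Markov feedback games

A Markov feedback cannot remember an early coin toss, so a different argument is needed. In this section $K\ge2$ and $U_i=\mathbb R^{m_i}$, and (H) is replaced by the following.

**Assumption (M).** *The data $b,\sigma,l_i,g_i$ are deterministic. They are jointly continuous together with their derivatives of all orders in $(x,u)$. The derivatives of $b,\sigma$ of order at least one are bounded, and $l_i,g_i$ and their derivatives have polynomial growth. The matrix $\sigma\sigma^\tau$ is uniformly positive definite. For each $i$, $\partial_{u_i}(b,\sigma\sigma^\tau)\ne0$ at every point.*

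Player $i$ uses $u_i(t)=\pi_i(t,x(t))$, where $\pi_i$ is any continuous function whose $x$-derivatives of all positive orders are continuous and bounded. The initial state $x_0$ is fixed. Paths and potentials are defined as before, with feedbacks in place of controls. Let $\mathcal D_i$ be the space of feedbacks of player $i$ with compact support in $(0,T)\times\mathbb R^n$. Put
$$\mathcal L^u\varphi=\langle b(t,x,u),\nabla\varphi\rangle+\tfrac12\operatorname{tr}\big(\sigma\sigma^\tau(t,x,u)\nabla^2\varphi\big).$$

We use three standard facts, for any cost $J$ with data as in (M). See [8], Chapter 2, for the first two and [15] for the third.

- The cost-to-go $V^\pi$ is a classical solution of $\partial_tV+\mathcal L^{\pi}V+l(t,x,\pi)=0$, $V(T)=g$. Its $x$-derivatives of all orders are continuous and polynomially bounded. The bounds depend on $\pi$ only through bounds on $\pi(\cdot,0)$ and on the $x$-derivatives of $\pi$.
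- $J$ is smooth on $\pi+E$ for each finite-dimensional subspace $E\subset\prod_i\mathcal D_i$.
- For $t>0$, the law of $x(t)$ has support $\mathbb R^n$.

Define
$$q^\pi[J](t,x)=\nabla_u\big(l(t,x,u)+\mathcal L^uV^\pi(t,x)\big)\big|_{u=\pi(t,x)},$$
with blocks $q_i^\pi[J]$. For $h\in\mathcal D_i$, apply Itô's formula to $V^\pi$ along the state of $\pi+\theta h$, divide by $\theta$, and let $\theta\to0$. This gives
$$D_iJ(\pi)h=\mathbb E\int_0^T\langle q_i^\pi[J],h\rangle(t,x(t))\,dt. \tag{5.1}$$
In particular, $D_iJ(\pi)=0$ if and only if $q_i^\pi[J]\equiv0$.

**Lemma 5.1.** *Let $i\ne j$. If the bilinear form $D_iD_jJ(\pi)$ on $\mathcal D_i\times\mathcal D_j$ has finite rank, then $q_i^\pi[J]\equiv0$ and $q_j^\pi[J]\equiv0$.*

*Proof.* By symmetry it suffices to treat $q=q_i^\pi[J]$. Suppose that $q$ does not vanish on $(s-\delta,s+\delta)\times O\subset(0,T)\times\mathbb R^n$, where $O$ is a ball. Given $r$, Assumption (M) lets us choose $\varphi_1,\dots,\varphi_r\in C_c^\infty(O)$ with disjoint supports such that
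$$\psi_\alpha(x):=\nabla_{u_j}\mathcal L^u\varphi_\alpha(s,x)\big|_{u=\pi(s,x)}\not\equiv0.$$
Let $\chi_\eta$ be a smooth probability density with compact support in $(0,\eta)$, where $\eta<\delta$. Put
$$h_\alpha=\chi_\eta(t-s)\,\varphi_\alpha\,q/|q|^2\in\mathcal D_i,\qquad k_\beta=\chi_\eta(s-t)\,\psi_\beta\in\mathcal D_j.$$
Adding $\theta k_\beta$ to $\pi$ does not change $q$ after time $s$. By (5.1), $D_iJ(\pi+\theta k_\beta)h_\alpha$ is thus the cost of $\pi+\theta k_\beta$ for the running cost $\chi_\eta(t-s)\varphi_\alpha(x)$ and terminal cost zero. Let $v_\alpha$ be the corresponding cost-to-go under $\pi$. A second use of (5.1) gives
$$D_iD_jJ(\pi)[h_\alpha,k_\beta]=\mathbb E\int_0^T\chi_\eta(s-t)\big\langle\nabla_{u_j}\mathcal L^uv_\alpha|_{u=\pi},\psi_\beta\big\rangle(t,x(t))\,dt.$$
For $t\in[s-\eta,s]$, we have $v_\alpha(t,\cdot)=\int\chi_\eta(t'-s)\mathcal P_{t,t'}\varphi_\alpha\,dt'$, where $\mathcal P$ is the transition operator under $\pi$. By Dynkin's formula, $\mathcal P_{t,t'}\varphi_\alpha-\varphi_\alpha$ is $O(t'-t)$ in $C^2$ on compact sets. As $\eta\downarrow0$, the displayed matrix therefore tends to
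$$\big(\mathbb E\langle\psi_\alpha,\psi_\beta\rangle(x(s))\big)_{\alpha,\beta}.$$
This limit is diagonal, with positive diagonal by full support. The rank of the form is thus at least $r$, for every $r$, a contradiction. □

**Theorem 5.2.** *Assume (M), and suppose that no $J_i$ is constant. The following statements are equivalent.*

(i) *The feedback game has an ordinal potential.*

(ii) *It has no improvement cycle of length four.*

(iii) *For each $j$, there are $a_j>0$ and $\varphi_j\in C^{1,2}$, of polynomial growth together with its derivatives, such that for all $(t,x,u)$*
$$l_j=a_jl_1-(\partial_t+\mathcal L^u)\varphi_j,\qquad g_j=a_jg_1+\varphi_j(T,\cdot).$$

*Proof.* Under (iii), Itô's formula gives $J_j=a_jJ_1+\varphi_j(0,x_0)$, so $J_1$ is an ordinal potential. Clearly (i) implies (ii). Assume (ii) and fix $j\ne1$.

*Step 1. A form of rank at most two.* We use small square cycles, as Ewerhart [3] does at equilibria. Fix any $\pi$. For $h\in\ker D_1J_1(\pi)$ and $k\in\ker D_jJ_j(\pi)$, put
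$$a(h,k)=D_1D_jJ_1(\pi)[h,k],\qquad a'(h,k)=D_1D_jJ_j(\pi)[h,k].$$
Consider the four profiles $\pi+\eta(\epsilon h+\epsilon'k)$ with $\epsilon,\epsilon'=\pm1$. By reversing $\epsilon$, player $1$ gains $2\eta^2\epsilon\epsilon'a+o(\eta^2)$. By reversing $\epsilon'$, player $j$ gains $2\eta^2\epsilon\epsilon'a'+o(\eta^2)$. If $aa'<0$, these moves form an improvement cycle for small $\eta$. Hence $aa'\ge0$ on the product of the kernels.

Two linear forms with nonnegative product are linearly dependent. So, where $a\ne0$, the ratio $a'/a$ depends neither on $h$ nor on $k$. Any two such points $(h,k)$ and $(\bar h,\bar k)$ are linked through an $h'$ with $a(h',k)\,a(h',\bar k)\ne0$. The ratio is therefore a constant $c\ge0$, and $a\,(a'-ca)\equiv0$. Both factors are polynomials on finite-dimensional subspaces, so $a\equiv0$ or $a'\equiv ca$.

The kernels have codimension at most one. Hence $D_1D_j(w_1J_1-w_jJ_j)(\pi)$ has rank at most two, for some nonzero pair $(w_1,w_j)\ge0$ depending on $\pi$.

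*Step 2. Proportional gradients.* Call $\pi$ *active* if $D_1J_1(\pi)\ne0$. We claim that, at each active $\pi$,
$$q^\pi[J_j]=\lambda(\pi)\,q^\pi[J_1]\quad\text{for some number }\lambda(\pi)\ge0. \tag{5.2}$$
By Step 1 and Lemma 5.1, blocks $1$ and $j$ of $q^\pi[w_1J_1-w_jJ_j]$ vanish. Activity forces $w_j>0$. This proves (5.2) for these two blocks, with $\lambda=w_1/w_j$.

Let $i\notin\{1,j\}$ and $k\in\mathcal D_i$. Choose $h_0$ with $D_1J_1(\pi)h_0\ne0$. For small $\theta$, the profile $\pi+\theta k$ is active, and there $\lambda=D_1J_jh_0/D_1J_1h_0$ is smooth in $\theta$. Differentiating $D_1J_j=\lambda D_1J_1$ at $\theta=0$ gives
$$\big(D_1D_iJ_j(\pi)-\lambda(\pi)D_1D_iJ_1(\pi)\big)[h,k]=\big(D_i\lambda(\pi)k\big)\big(D_1J_1(\pi)h\big).$$
This form has rank at most one. Lemma 5.1 yields block $i$ of (5.2).

*Step 3. Spike variations.* Let $\pi$ be active. Fix $t_0\in(0,T)$, $y\in\mathbb R^n$ and a control value $u$. Choose smooth compactly supported functions $\zeta$ and $k$ with $\zeta(0)=1$ and $\pi(t_0,y)+k(y)=u$. Set
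$$\pi^\eta(t,x)=\pi(t,x)+\zeta\big((t-t_0)/\eta\big)k(x).$$
By stability of (2.1), $V_i^{\pi^\eta}\to V_i^\pi$ pointwise. The $x$-derivatives are locally bounded uniformly in $\eta$, so they converge too.

Choose $(t_1,y_1)$ with $t_1\ne t_0$ and $q_1^\pi[J_1](t_1,y_1)\ne0$. Evaluation at this point shows that $\pi^\eta$ is active for small $\eta$ and that $\lambda(\pi^\eta)\to\lambda:=\lambda(\pi)$. Now evaluate (5.2) for $\pi^\eta$ at $(t_0,y)$, and let $\eta\downarrow0$. With $\varphi=V_j^\pi-\lambda V_1^\pi$, we find
$$\nabla_u\big(l_j-\lambda l_1+\mathcal L^u\varphi\big)(t_0,y,u)=0.$$
The expression in parentheses is therefore independent of $u$. At $u=\pi(t_0,y)$ it equals $-\partial_t\varphi$. By continuity, we obtain the identities in (iii) with $a_j=\lambda$. Since $J_j$ is not constant, $\lambda>0$.

*Step 4. An active profile exists.* Otherwise $D_1J_1\equiv0$, and so $D_1D_iJ_1\equiv0$ for all $i\ne1$. By Lemma 5.1, $q^\pi[J_1]\equiv0$ for every $\pi$. The spike variations of Step 3 then give $l_1=-(\partial_t+\mathcal L^u)V_1^\pi$ for all $u$. By Itô's formula $J_1$ is constant, contrary to assumption. □

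## 6. Conclusion

For the open-loop games of Section 2, equivalent cost functionals reduce a game to one control problem precisely when a weighted potential exists. Potentials with nonnegative weights and locked sets of players account for all restrictions on the endpoints of improvement paths. For the feedback games of Section 5, the reduction is possible only when all players already have equivalent costs, related by the nonlinear form of the Itô construction in [18].

These results concern arbitrary profitable deviations. As Example 4.11 shows, they do not preclude the convergence of best replies. Theorem 5.2 also uses all smooth feedbacks of the full state. Games restricted to linear feedbacks, or to feedbacks of private states, are not covered.

## References

[1] A. Barakat, Learning in continuous games from pairwise preference feedback. arXiv:2610.05428 (2026).

[2] N. El Karoui and X. Tan, Capacities, measurable selection and dynamic programming. Part II: Application in stochastic control problems. arXiv:1310.3364 (2013).

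[3] C. Ewerhart, Ordinal potentials in smooth games. *Econom. Theory* **70** (2020) 1069–1100.

[4] X. Guo, X. Li and Y. Zhang, An $\alpha$-potential game framework for $N$-player dynamic games. *SIAM J. Control Optim.* **63** (2025).

[5] X. Guo and Y. Zhang, Towards an analytical framework for dynamic potential games. *SIAM J. Control Optim.* **63** (2025).

[6] C. Hao and J. Shi, An $\alpha$-potential game approach to $N$-player stochastic linear-quadratic differential games. arXiv:2608.04386 (2026).

[7] I.N. Herstein and J. Milnor, An axiomatic approach to measurable utility. *Econometrica* **21** (1953) 291–297.

[8] N.V. Krylov, *Controlled Diffusion Processes*. Springer-Verlag, New York (1980).

[9] E.H. Lieb and J. Yngvason, The physics and mathematics of the second law of thermodynamics. *Phys. Rep.* **310** (1999) 1–96.

[10] R.D. McKelvey, Intransitivities in multidimensional voting models and some implications for agenda control. *J. Econom. Theory* **12** (1976) 472–482.

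[11] D. Monderer and L.S. Shapley, Potential games. *Games Econom. Behav.* **14** (1996) 124–143.

[12] S. Morris and T. Ui, Best response equivalence. *Games Econom. Behav.* **49** (2004) 260–287.

[13] R.T. Rockafellar, *Convex Analysis*. Princeton University Press, Princeton (1970).

[14] J. Skalse and A. Abate, Misspecification in inverse reinforcement learning. *Proc. AAAI Conf. Artif. Intell.* **37** (2023).

[15] D.W. Stroock and S.R.S. Varadhan, On the support of diffusion processes with applications to the strong maximum principle, in *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, Vol. III (1972) 333–359.

[16] J. Sun, J. Xiong and J. Yong, Indefinite stochastic linear-quadratic optimal control problems with random coefficients: closed-loop representation of open-loop optimal controls. *Ann. Appl. Probab.* **31** (2021) 460–499; arXiv:1809.00261.

[17] M. Voorneveld and H. Norde, A characterization of ordinal potential games. *Games Econom. Behav.* **19** (1997) 235–242.

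[18] Z. Yu, Equivalent cost functionals and stochastic linear quadratic optimal control problems. *ESAIM: COCV* **19** (2013) 78–90.
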